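\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\E{{\mathbb E}}
\def\etal{{\em et al.\ }}

\begin{document}

\title{Flattening and chaos in a hierarchy of large LRU caches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An LRU cache passes a filtered popularity law to its parent. We ask what this law becomes after many layers. For a tree of fan-in $d$ with independent requests at the leaves, we obtain the exact large-cache limit at any fixed depth, provided characteristic times decrease towards the root. We then let the depth grow, with capacities increasing by an asymptotic factor $b>1$ per layer. If a positive share of requests is for objects too rare to be hit, the head of the law becomes flat exactly when $b\le((d+1)/(d-1))^{d-1}$, a bound that tends to $e^2$ as $d$ grows. Above it, the hit rate of almost every object oscillates from layer to layer without converging. The same holds, with $b^\alpha$ in place of $b$, for Zipf popularity of exponent $1<\alpha\le2$ and large enough fan-in. For Zipf laws of any exponent $\alpha\ne1$, geometric capacities and large enough $b$ and $d$, hit rates are chaotic: every pattern of high and low values with no two consecutive lows occurs at some popularity.
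\end{abstract}

\maketitle

\section{Introduction}

Content delivery and information-centric networks arrange their caches in layers, and each layer sees only the misses of the one below. In their study of the Che approximation for least recently used (LRU) caches, Fricker, Robert and Roberts \cite[Figure 1]{FRR} plot the popularity law that leaves one such cache. An object of popularity $q$ leaves with popularity $qe^{-qt}$, where $t$ is the characteristic time, so the most popular objects become rare. The present paper asks what that figure looks like many layers further up.

One might expect a plateau, since each layer removes most from the objects that are currently most popular. But a layer can overcorrect. Let $x_k$ be the popularity of an object at layer $k$ multiplied by the characteristic time $t_k$ of that layer. Applying the Che approximation layer by layer gives
\[
x_{k+1}=\lambda_k\,x_ke^{-x_k},\qquad \lambda_k=t_{k+1}/t_k .
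\]
For constant $\lambda_k$ this is the Ricker map of population biology \cite{Ricker}. Its fixed point loses stability at $e^2$, and it is one of May's first examples of chaos \cite{May}.

There are two obstacles to concluding anything about caches. Requests above the leaves are not independent, and the $\lambda_k$ are not free parameters: each is determined by the orbits of all objects through all lower layers. We obtain the following results.

First, consider a true LRU tree of fan-in $d$ in which characteristic times, in real time, decrease towards the root. As the caches grow, its hit rates converge to those of the above recursion, with $e^{-x}$ replaced by $(1-x/d)^{d-1}$ above the leaves (Proposition \ref{exact}). The remaining results concern this limit.

Second, let the ratio of successive capacities tend to $b>1$. Then $\lambda_k$ tends to $\lambda=b$ if the traffic has a positive share of one-time requests. It tends to $\lambda=b^\alpha$ for a Zipf law with $1<\alpha\le2$, if $d$ is large enough. In both cases the rescaled popularity law converges to a profile that depends only on $\lambda$ and $d$, and this profile has a plateau if and only if
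\begin{equation}\label{star}
\lambda\le\lambda^*(d):=\Big(\frac{d+1}{d-1}\Big)^{d-1},\qquad \lambda^*(\infty):=e^2
\end{equation}
(Theorem \ref{main}).

Third, if the $\lambda_k$ are at least 36 and within a factor $7/6$ of each other, the filtered law has exponentially many peaks and hit rates are chaotic (Proposition \ref{chaos}).

\vspace{2mm}
\noindent\emph{Related work}

The characteristic time goes back to Fagin \cite{Fagin} and to Che \etal \cite{Che}, who analysed two layers and described a branch of a cache tree as a tandem of low-pass filters. Fricker \etal \cite{FRRS} apply the filter above to two layers. Williamson \cite{Wil} studies filtering by simulation, and Vanichpun and Makowski \cite{VM} ask when a single cache makes the popularity law less skewed. The closest result for arbitrary depth is that of Gallo \etal \cite{Gallo} for random replacement. Assuming independent requests at every layer and Zipf popularity with $\alpha>1$, they find a filter of the form $q\mapsto q/(1+sq)$ at any depth. This is increasing in $q$, so the law never folds.

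Jiang \etal \cite{JNT} justify the approximation for one LRU cache with general stationary requests that are independent across objects. That independence is lost above the leaves. Jelenkovi\'c and Kang \cite{JK} and Leonardi and Torrisi \cite{LT} treat the miss stream of one cache and tandems. Networks of timer-based caches are analysed in \cite{Fofack,Berger}. From this literature, and from Martina \etal \cite{MGL}, we borrow the observation that two misses for the same object are at least one characteristic time apart. We know of no earlier description of the LRU filter at large depth, or of its instability.

\vspace{2mm}
Section \ref{sec:model} sets out the model and Section \ref{sec:rec} establishes the recursion. The threshold is derived in Section \ref{sec:flat}, using an estimate for Zipf laws proved in Section \ref{sec:zipf}. Section \ref{sec:chaos} treats chaos and Section \ref{sec:app} gives an example.

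\section{Traffic model}\label{sec:model}

We describe the tree and the scaling under which its caches become large.

\subsection{The tree}
The leaves form layer 1. A cache of layer $k$ has room for $C_k$ objects and, if $k\ge2$, has $d\ge2$ children. Each leaf receives requests for object $n$ as a Poisson process of rate $q(n)$, with $\sum_nq(n)<\infty$, and all these processes are independent. A miss is passed at once to the parent, and the object is copied into every cache that missed. Each cache thus holds the $C_k$ distinct objects most recently requested from it.

Requests have been arriving since time $-\infty$, so the system is stationary. The hit rate $H_k(n)$ is the proportion of the requests for $n$ reaching layer $k$ that are served there. No layer is affected by those above it, so the height of the tree need not be fixed.

\subsection{Popularity laws}
Capacities and popularities depend on a parameter $M\to\infty$. We assume that $C_k/M\to c_k\in(0,\infty)$ and that, for every $t>0$,
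\begin{equation}\label{psi}
\frac1M\sum_n\big(1-e^{-q(n)t}\big)\longrightarrow\psi(t)=at+\int(1-e^{-ty})\,\mu(dy)\in(0,\infty),
\end{equation}
where $a\ge0$ and $\mu$ is a measure on $(0,\infty)$. The term $at$ represents one-time requests, that is, requests for objects too rare to be hit. Two cases are of interest.

\smallskip
\noindent\textbf{(L)} \emph{Long tail:} $a>0$ and $\mu$ is arbitrary. An example is a Zipf law with $\alpha<1$ on $N\gg M$ objects, scaled so that $\sum_n q(n)=M$. At most $M/\epsilon$ objects have $q(n)>\epsilon$, and they carry a vanishing share of the traffic, so $\psi(t)=t$. A traffic mix with such a component is also in this case.

\smallskip
\noindent\textbf{(Z)} \emph{Zipf with $\alpha>1$:} $q(n)=(M/n)^\alpha$ for $n\ge1$. With $\beta=1/\alpha$, we have $a=0$, $\mu(dy)=\beta y^{-1-\beta}dy$ and $\psi(t)=\Gamma(1-\beta)t^\beta$.

\smallskip
By (\ref{psi}), the Laplace transforms of the measures $M^{-1}\sum_n(1-e^{-q(n)})\delta_{q(n)}$ converge to $\psi(t+1)-\psi(t)$ for $t\ge0$. These measures therefore converge weakly to $a\delta_0+(1-e^{-y})\mu(dy)$. In particular they are tight, and
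\begin{equation}\label{weak}
\frac1M\sum_nF(q(n))\longrightarrow aF'(0)+\int F\,d\mu
\end{equation}
for every bounded continuous $F$ that vanishes and is differentiable at $0$.

\section{The layer recursion}\label{sec:rec}

We define a deterministic recursion and show that it is the limit of the tree.

\subsection{Characteristic times}
For $0\le x\le d$ let
\[
p(x)=1-(1-x/d)^d,\qquad g(x)=p'(x)=(1-x/d)^{d-1},\qquad w(x)=xg(x).
\]
We also allow $d=\infty$, with $p(x)=1-e^{-x}$ and $g(x)=e^{-x}$. Let $p_k,g_k,w_k$ denote these functions when $k\ge2$, and their $d=\infty$ versions when $k=1$. The function $w_k$ increases up to $x=1$, decreases afterwards and is at most $1/2$. Also $w_k\le p_k$, by concavity of $p_k$.

Start from $q_1(y)=y$ and $t_0=\infty$. Given $q_k$, put
\begin{equation}\label{mk}
m_k(t)=at+\int p_k\big(tq_k(y)\big)\,\mu(dy),\qquad 0\le t\le dt_{k-1}.
\end{equation}
This is continuous and strictly increasing in $t$. Let $t_k$ solve $m_k(t_k)=c_k$ and set
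\[
x_k=t_kq_k,\qquad h_k=1-g_k(x_k),\qquad q_{k+1}=q_k\,g_k(x_k).
\]
These are functions of the original popularity $y>0$. With $\lambda_k=t_{k+1}/t_k$,
\begin{equation}\label{rec}
x_{k+1}=\lambda_k\,w_k(x_k).
\end{equation}
We call the capacities \emph{admissible} if every $t_k$ exists and $\lambda_k<d$. The characteristic time of layer $k$ in real time is $T_k=t_k/d^{k-1}$, so the condition says that $T_{k+1}<T_k$. When $d=\infty$ the recursion is the Che approximation applied layer by layer, as in \cite{FRR,FRRS}.

\subsection{Preliminary bounds}
Put $\hat t_1=t_1$, $\hat t_k=(1-1/d)t_k$ for $k\ge2$, and $s_k=\hat t_1+\dots+\hat t_k$.

\begin{lemma}\label{bounds}
For admissible capacities,
\begin{gather}
c_k\le\psi(t_k)\le c_1+\dots+c_k,\label{tb}\\
ye^{-s_ky}\le q_{k+1}(y)\le\frac{y}{1+s_ky}.\label{qb}
\end{gather}
If $\psi$ is unbounded and $\psi(d\,\psi^{-1}(c_k))>c_1+\dots+c_{k+1}$ for all $k$, the capacities are admissible.
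\end{lemma}

\begin{proof}
Suppose the first $k-1$ layers are defined and admissible, and let $t\le dt_{k-1}$. We claim that
\begin{equation}\label{pb}
1-e^{-ty}-\sum_{j<k}p_j(x_j)\le p_k(tq_k)\le1-e^{-ty}.
\end{equation}
The upper bound is clear if $k=1$ or $d=\infty$. Otherwise put $\theta=t/(dt_{k-1})\le1$. By induction and concavity,
\[
tq_k/d=\theta\, w_{k-1}(x_{k-1})\le\theta(1-e^{-t_{k-1}y})\le1-e^{-ty/d},
\]
which is the upper bound. For the lower bound write $q_k=\kappa y$. Then $1-\kappa\le\sum_{j<k}h_j\le\sum_{j<k}p_j(x_j)$, while $p_k(tq_k)\ge1-e^{-\kappa ty}\ge\kappa(1-e^{-ty})$.

Integrating (\ref{pb}) gives $\psi(t)-\sum_{j<k}c_j\le m_k(t)\le\psi(t)$. At $t=t_k$ this is (\ref{tb}). At $t=dt_{k-1}$ it gives the admissibility criterion, by induction. Finally, (\ref{pb}) and the definition of $g_k$ give
\begin{equation}\label{gb}
e^{-\hat t_ky}\le g_k(x_k)\le e^{-\hat t_kq_k}.
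\end{equation}
Hence $q_{k+1}\ge q_ke^{-\hat t_ky}$ and $1/q_{k+1}\ge1/q_k+\hat t_k$, which proves (\ref{qb}).
\end{proof}

In cases (L) and (Z), $\psi(d\,t)/\psi(t)\to\infty$ as $d\to\infty$, uniformly for $t$ bounded away from $0$. Any sequence with $c_{k+1}/c_k\to b>1$ is therefore admissible for all large $d$. When $\mu=0$ we have $t_k=c_k/a$, and admissibility simply means $c_{k+1}<dc_k$.

\subsection{Why the recursion is exact}
No independence is assumed above the leaves in the following result.

\begin{proposition}\label{exact}
Let $d<\infty$, assume (\ref{psi}) and let the capacities be admissible. For every $k$ and every $Y<\infty$,
\[
\lim_{M\to\infty}\ \sup_{n:\,0<q(n)\le Y}\big|H_k(n)-h_k(q(n))\big|=0 .
\]
\end{proposition}

\begin{proof}
Feed the same requests to a second tree, in which a layer $k$ cache holds an object exactly when it has received a request for it in the last $T_k$ time units. In this \emph{timer tree}, different objects are independent. At layer $k$, ``window $t$'' will mean the time interval $[-t/d^{k-1},0)$.

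Consider an object of popularity $y$ in the timer tree. We claim that a layer $k$ cache receives a request for it in window $t\le dt_{k-1}$ with probability $p_k(tq_k(y))$, and forwards requests for it at rate $d^{k-1}q_{k+1}(y)$. This is clear for $k=1$. For $k\ge2$, each child forwards at rate $d^{k-2}q_k(y)$, by induction, at instants more than $T_{k-1}$ apart. The window has length at most $T_{k-1}$, so it contains at most one such instant, and contains one with probability $tq_k(y)/d$. The children are independent, which gives the first assertion. A request forwarded by one child misses exactly when none of the other $d-1$ children has forwarded one in the preceding $T_k$ time units. This has probability $g(x_k(y))$, which gives the second.

Let $\Delta_k(n)$ be the probability that, just before time $0$, a given layer $k$ cache holds $n$ in exactly one of the two trees. We show by induction that $\sup_{q(n)\le Y}\Delta_k(n)\to0$ for every $Y$. Put $\delta(n)=\sum_{j<k}\Delta_j(n)$. Poisson arrivals see time averages, so a request for $n$ reaches layer $k$ in exactly one tree with probability at most $\delta(n)$. The given cache receives such a discrepant request in window $t$ with probability at most $tq(n)\delta(n)$.

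Let $X(t)$ and $\tilde X(t)$ count the distinct objects requested from that cache in window $t$, in the LRU tree and the timer tree respectively. For any $Y'$,
\[
\E|X(t)-\tilde X(t)|\le t\sum_{q(n)\le Y'}q(n)\delta(n)+\#\{n:q(n)>Y'\}.
\]
The sum is $o(M)$, by the induction hypothesis and because $\sum_{q(n)\le Y'}q(n)=O(M)$. By tightness, the last term is an arbitrarily small fraction of $M$ when $Y'$ is large. Moreover $\tilde X(t)$ is a sum of independent indicators with mean $Mm_k(t)+o(M)$, by (\ref{weak}). Thus $X(t)/M\to m_k(t)$ in probability.

Take $0<\epsilon<t_k$ with $t_k+\epsilon\le dt_{k-1}$. With probability tending to one, $X(t_k-\epsilon)<C_k<X(t_k+\epsilon)$. The LRU cache then holds every object requested in the shorter window, and only objects requested in the longer one. The trees can then disagree on $n$ only if the longer window contains a discrepant request for $n$, or if a request for $n$ is issued below the cache in the difference of the two windows. Hence
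\[
\Delta_k(n)\le o(1)+(t_k+\epsilon)q(n)\delta(n)+2\epsilon q(n),
\]
with $o(1)$ independent of $n$. As $\epsilon$ is arbitrary, the induction is complete.

It follows that a request for $n$ reaches layer $k$ with probability $q_k(q(n))/q(n)+o(1)$, uniformly for $q(n)\le Y$. By (\ref{qb}) this is bounded away from $0$. Taking the ratio for layers $k+1$ and $k$ gives the result.
\end{proof}

\section{When the popularity law flattens}\label{sec:flat}

From now on we study the recursion as $k\to\infty$, for $2\le d\le\infty$.

\subsection{The threshold}
For $1<\lambda<d$ let $f=\lambda w$, and write $f^j$ for its $j$th iterate. The map $f$ sends $(0,d)$ into $(0,\lambda/2]$. It has one positive fixed point $x^*$, given by $g(x^*)=1/\lambda$, and
\[
f'(x^*)=1-(d-1)\big(\lambda^{1/(d-1)}-1\big),
\]
read as $1-\log\lambda$ when $d=\infty$. So $f'(x^*)<-1$ exactly when $\lambda$ exceeds the value $\lambda^*(d)$ in (\ref{star}). This is compatible with $\lambda<d$ as soon as $d\ge6$.

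\begin{theorem}\label{main}
Let the capacities be admissible, with $c_{k+1}/c_k\to b>1$. Put $\lambda=b$ in case (L) and $\lambda=b^\alpha$ in case (Z), and suppose $\lambda<d\le\infty$.
\begin{enumerate}
\item[(i)] If $\lambda>\lambda^*(d)$, the sequence $h_k(y)$ has no limit, except for countably many $y$.
\end{enumerate}
In case (Z), assume for the next two statements that $\alpha\le2$ and $d\ge d_0$, where $d_0<\infty$ depends only on $\alpha$ and $(c_k)$.
\begin{enumerate}
\item[(ii)] If $\lambda\le\lambda^*(d)$, then $h_k(y)\to1-1/\lambda$ and $q_k(y)/q_k(y')\to1$ for all $y,y'>0$.
\item[(iii)] The rescaled laws $\Phi_k(u)=t_kq_k(u/t_k)$ converge locally uniformly to
\[
\Phi(u)=\lim_{j\to\infty}f^j(u\lambda^{-j}).
\]
As $u\to\infty$, the profile $\Phi(u)$ tends to $x^*$ if $\lambda\le\lambda^*(d)$ and has no limit otherwise.
\end{enumerate}
\end{theorem}

The profile satisfies $\Phi(\lambda u)=f(\Phi(u))$. It is the classical Poincar\'e function of $f$ at the repelling fixed point $0$.

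\subsection{A preliminary result}
The next lemma follows Coppel's principle \cite{Coppel} that an interval map without 2-cycles has only convergent orbits.

\begin{lemma}\label{omega}
Let $1<\lambda<d$ and $\lambda\le\lambda^*(d)$. The only nonempty compact $\Omega\subset(0,d)$ with $f(\Omega)=\Omega$ is $\{x^*\}$.
\end{lemma}

\begin{proof}
Suppose $x_+>x_-$ form a 2-cycle. Then $\lambda^2g(x_+)g(x_-)=1$ and $(x_+/x_-)^2=g(x_-)/g(x_+)$. For finite $d$ write $1-x_\pm/d=e^{-(v\pm\delta)}$ with $0<\delta<v$. The two relations become
\[
\lambda=e^{(d-1)v},\qquad\frac{\sinh((v+\delta)/2)}{\sinh((v-\delta)/2)}=e^{d\delta}.
\]
The second gives $\tanh(v/2)=\tanh(\delta/2)/\tanh(d\delta/2)>1/d$, so $\lambda>\lambda^*(d)$. For $d=\infty$ write $x_\pm=v\pm\delta$. Then $\lambda=e^v$ and $\delta/v=\tanh(\delta/2)$, so $\lambda>e^2$. There is therefore no 2-cycle. Since $f^2(x)>x$ near $0$, this inequality holds on all of $(0,x^*)$.

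Choose $u,u'\in\Omega$ with $f(u)=\max\Omega$ and $f(u')=\min\Omega$. As $f(u)\ge u$ and $f(u')\le u'$, we have $u\le x^*\le u'$. Since $f(u)\ge u'\ge f(x^*)$, some $z\in[u,x^*]$ has $f(z)=u'$. Then $f^2(z)=\min\Omega\le z$, which forces $z=x^*$. Hence $\min\Omega=x^*$, so $u=x^*$ and $\max\Omega=x^*$.
\end{proof}

\subsection{Orbits and the limit profile}

\begin{proposition}\label{dyn}
Consider an admissible recursion and let $1<\lambda<d$. If $t_k^{1/k}\to\lambda$, statement (i) of Theorem \ref{main} holds. If $\lambda_k\to\lambda$, so do (ii) and (iii).
\end{proposition}

\begin{proof}
(i) Suppose $g_k(x_k(y))\to\kappa$ for some $y$. By (\ref{rec}), $x_k^{1/k}\to\lambda\kappa$. If $\lambda\kappa<1$, then $x_k\to0$ and $\kappa=1$, which is absurd. If $\lambda\kappa>1$, then $x_k\to\infty$, so $d=\infty$ and $\kappa=0$, which is also absurd. Thus $x_k\to x^*$, and (\ref{rec}) gives $\lambda_k\to\lambda$.

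There are then a bounded neighbourhood $J$ of $x^*$, which we take to be an interval, and $\epsilon>0$ such that $|\lambda_kw'|\ge1+\epsilon$ on $J$ for large $k$. For each large $k$, at most one value of $x_k$ has an orbit that stays in $J$ from then on. Since $y\mapsto x_k(y)$ is finite-to-one, only countably many $y$ are possible.

(ii) For $k\ge2$ we have $x_k\le\lambda_{k-1}/2$. There is $\epsilon>0$ such that, for large $k$, $x_k\le\epsilon$ implies $x_{k+1}\ge x_k$. Also $w$ is bounded below by a positive constant on $[\epsilon,\sup_k\lambda_k/2]$. So the orbit stays in a compact subset of $(0,d)$. Its set $\Omega$ of limit points satisfies $f(\Omega)=\Omega$, and Lemma \ref{omega} gives $x_k(y)\to x^*$. Both assertions follow.

(iii) Since $\lambda>1$, the number $S=\sup_ks_{k-1}/t_k$ is finite. By (\ref{qb}), $ue^{-Su}\le\Phi_k(u)\le u$, so $|\Phi_k(u)-u|\le Su^2$. For $k-j\ge2$, the value $\Phi_k(u)$ is the image of $\Phi_{k-j}(ut_{k-j}/t_k)$ under the successive maps $\lambda_{k-j}w,\dots,\lambda_{k-1}w$.

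Now $|w'|\le1$ on $[0,d]$. Indeed $w'(x)=1-x$ for $d=2$, and $|w'(x)|\le|1-x|e^{-x/3}$ for $d\ge3$. The composition therefore has Lipschitz constant at most $t_k/t_{k-j}$. For fixed $U$ and large $j$ we deduce
\[
\limsup_{k\to\infty}\ \sup_{u\le U}\big|\Phi_k(u)-f^j(u\lambda^{-j})\big|\le SU^2\lambda^{-j}.
\]
Both sequences thus converge locally uniformly to the same continuous function $\Phi$. It vanishes only at $0$ and satisfies $\Phi(\lambda u)=f(\Phi(u))$.

As in (ii), the orbits $f^j(\Phi(u))$, $1\le u\le\lambda$, all stay in one compact subset of $(0,d)$. The limit points of $\Phi$ at infinity form a compact set $\Omega$ with $f(\Omega)=\Omega$. If $\lambda\le\lambda^*(d)$, this set is $\{x^*\}$. If $\lambda>\lambda^*(d)$, the argument for (i) shows that only countably many points have a convergent orbit under $f$. The range of $\Phi$ contains an interval, so $\Phi(\lambda^ju)$ fails to converge for some $u$.
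\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
In case (L), $at_k\le c_k\le\psi(t_k)$ and $\psi(t)\sim at$ as $t\to\infty$. So $t_k\sim c_k/a$ and $\lambda_k\to b$. In case (Z), (\ref{tb}) gives $t_k^{1/k}\to b^\alpha$, and Proposition \ref{zipf} below gives $\lambda_k\to b^\alpha$ under the additional assumptions. Now apply Proposition \ref{dyn}.
\end{proof}

\section{Zipf popularity and many layers}\label{sec:zipf}

In case (Z), objects whose orbits may be chaotic occupy a positive fraction of each cache, and they influence every later $t_k$. We show that this feedback is a contraction. Throughout the section, $1<\alpha\le2$ and $\gamma=0.3$.

\subsection{Preliminary results}
Let $R_k=\int q_{k+1}\,d\mu$ be the miss rate after $k$ layers. Integrating (\ref{qb}),
\begin{equation}\label{Rb}
1\le\frac{R_k}{\beta\,\Gamma(1-\beta)\,s_k^{\beta-1}}\le\Gamma(\beta)\le\sqrt\pi .
\end{equation}
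For $k\ge2$ put
\[
z_k=\hat t_kq_k,\qquad r_k=\frac{R_{k-1}}{R_k}>1,\qquad
\Theta_k=\frac1{\hat t_kR_k}\int z_k\,(\hat t_kq_{k+1})^\gamma\,d\mu .
\]

\begin{lemma}\label{theta}
For $k\ge2$, $\ \Theta_k\le\min\{3,\ r_k^{1-\gamma}(\log r_k)^\gamma\}$.
\end{lemma}

\begin{proof}
Write $G=g(x_k)$, and let $\E$ denote expectation under the probability measure proportional to $q_k\,d\mu$. Then $\E G=1/r_k$ and $\Theta_k=r_k\E[(z_kG)^\gamma]$. By (\ref{gb}), $z_k\le-\log G$. Jensen's inequality, applied twice, gives
\[
\Theta_k\le r_k\big(\E[-G\log G]\big)^\gamma\le r_k^{1-\gamma}(\log r_k)^\gamma .
\]
This is less than $3$ if $r_k\le4$.

If $r_k\ge4$, then (\ref{Rb}) and $\beta\ge1/2$ give $s_{k-1}/s_k\le\pi/16$. The integrand of $\Theta_k$ is at most $z_k^{1.3}e^{-0.3z_k}\le\min\{0.741\,\hat t_ky,\ 1.84\}$. Integrating, and using (\ref{Rb}) and $\Gamma\ge0.885$,
\[
\Theta_k\le\frac{0.741^\beta\,1.84^{1-\beta}}{\beta\,\Gamma(2-\beta)}\Big(\frac{s_k}{\hat t_k}\Big)^{1-\beta}
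\le\frac{2\sqrt{0.741\cdot1.84}}{0.885\sqrt{1-\pi/16}}<3 .\qedhere
\]
\end{proof}

\begin{lemma}\label{num}
Let $A(z)=|1-z|e^{-\gamma z}$ and $B(z)=z^{1-\gamma}e^{-z}$. If $r\ge1$ and $0\le\Theta\le\min\{3,\ r^{1-\gamma}(\log r)^\gamma\}$, then $A(z)+\Theta B(z)\le r^{0.39}$ for all $z\ge0$.
\end{lemma}

\begin{proof}
We first check that $1-A\ge\max\{B^{10/7},\ 3.25B^2\}$. On $[0,1]$ this follows from $1-A\ge1.3\,ze^{-0.3z}$ and $z^{0.4}e^{-1.7z}<0.4$. On $[1,\infty)$, $B$ decreases, while $A$ increases up to $z=13/3$ and then decreases. The endpoint values give the following bounds, which suffice.
\[
\begin{array}{c|ccc}
z&[1,2]&[2,3]&[3,\infty)\\ \hline
1-A\ge&0.45&0.18&0.09\\
B\le&0.37&0.22&0.11
\end{array}
\]
Maximizing $\Theta B-B^{10/7}$ and $\Theta B-3.25B^2$ over $B\ge0$, we obtain
\[
A+\Theta B\le1+\min\{0.14\,\Theta^{10/3},\ \Theta^2/13\}.
\]
Let $\ell=\log r$. If $r\le3/2$, then $0.14\,\Theta^{10/3}\le0.14\,r^{7/3}\ell\le0.39\,\ell\le r^{0.39}-1$. If $r\ge4$, then $1+\Theta^2/13\le22/13<4^{0.39}$.

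In between, use $\Theta^2\le r^{1.4}\ell^{0.6}$ and $r^{0.39}-1\ge0.39\,\ell\,r^{0.195}$. It is enough that $r^{1.205}\ell^{-0.4}\le5.07$. The left side is convex in $\ell$, and is less than $2.4$ at $r=3/2$ and less than $4.7$ at $r=4$.
\end{proof}

\subsection{Growth of the characteristic times}

\begin{proposition}\label{zipf}
In case (Z), let $1<\alpha\le2$ and $c_{k+1}/c_k\to b>1$. There is $d_0<\infty$ such that, for $d_0\le d\le\infty$, the capacities are admissible and $\lambda_k\to\lambda=b^\alpha$.
\end{proposition}

\begin{proof}
We deform the capacities into a sequence for which $\lambda_k$ is constant, and bound the change in the $t_k$ along the way.

\smallskip
\emph{The deformation.} For $d>\lambda$ and $\sigma>0$, run the recursion with the prescribed times $\tilde t_k=\sigma\lambda^k$, and let $\tilde c_k$ be the resulting values of (\ref{mk}). By scaling,
\[
\tilde c_k=\sigma^\beta b^k\int p_k(\tilde\Phi_k(u))\,\mu(du),
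\]
where the rescaled law $\tilde\Phi_k$ does not depend on $\sigma$. The integrand is at most $1-e^{-u}$, and it converges to $p(\Phi(u))>0$ by Proposition \ref{dyn}. So $\tilde c_{k+1}/\tilde c_k\to b$. Since $w_k\le p_k$, we also have $\tilde t_k\tilde R_k\le\tilde c_k\le\psi(\tilde t_k)$. By (\ref{Rb}), $\tilde c_k/(\sigma^\beta b^k)$ therefore lies between positive constants independent of $d$.

Fix $K$ and choose $\sigma$ so that $\tilde c_K=c_K$. Put $\varepsilon_k=\log(\tilde c_k/c_k)$ and, for $0\le\rho\le1$, consider the capacities $\bar c_k=c_ke^{\rho\varepsilon_k}$. Below, implied constants depend only on $\alpha$ and $(c_k)$, and not on $\rho$, $K$, $d$ or the layer. With $b_1=\sqrt b$,
\begin{equation}\label{geo}
\bar c_{k+1}=O(\bar c_k),\qquad\bar c_j=O(b_1^{\,j-k}\,\bar c_k)\quad(j\le k),
\end{equation}
because these bounds hold for $c$ and $\tilde c$ and pass to geometric means. By Lemma \ref{bounds}, all the sequences $\bar c$ are admissible once $d$ is large. From here on, $t_k$, $q_k$ and the other quantities refer to $\bar c$. By (\ref{tb}), (\ref{Rb}) and (\ref{rec}),
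\begin{equation}\label{orders}
t_k\asymp\hat t_k\asymp s_k\asymp\bar c_k^{\,\alpha},\qquad R_k\asymp\bar c_k^{\,1-\alpha},\qquad x_k=O(1)\quad(k\ge2).
\end{equation}

\smallskip
\emph{Derivatives.} Let $\tau_k=\partial_\rho\log t_k$ and $v_k=\partial_\rho\log q_k$. They exist by the implicit function theorem. Differentiation under the integral in (\ref{mk}) is allowed because, for fixed $k\ge2$, we have $q_k\le ye^{-t_1y}$, and the derivatives of $\log q_k$ in the $t_j$ are locally bounded by a multiple of $y$. We find $v_1=0$ and
\begin{equation}\label{lin}
v_{k+1}=(1-\xi_k)v_k-\xi_k\tau_k,\qquad
\varepsilon_k\bar c_k=t_k\int q_{k+1}(\tau_k+v_k)\,d\mu,
\end{equation}
where $\xi_k=-x_kg_k'(x_k)/g_k(x_k)$. For $k\ge2$, $\xi_k=z_k/(1-x_k/d)=z_k(1+O(1/d))$.

\smallskip
\emph{Contraction.} Put $V_k=\int q_k^\gamma|v_k|\,d\mu$ and let $k\ge2$. By (\ref{gb}), $\hat t_k^{\,1-\gamma}q_{k+1}\le B(z_k)q_k^\gamma$. The second relation in (\ref{lin}) thus gives
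\begin{equation}\label{tau}
\hat t_k^{\,1-\gamma}R_k|\tau_k|\le\int B(z_k)\,q_k^\gamma|v_k|\,d\mu+O\big(\bar c_k^{\,1-\alpha\gamma}|\varepsilon_k|\big).
\end{equation}
The first relation, with the definition of $\Theta_k$, gives
\[
V_{k+1}\le\int\big(A(z_k)+O(1/d)\big)q_k^\gamma|v_k|\,d\mu+\big(1+O(1/d)\big)\Theta_k\,\hat t_k^{\,1-\gamma}R_k|\tau_k| .
\]
Substituting (\ref{tau}) and applying Lemmas \ref{theta} and \ref{num},
\[
V_{k+1}\le\big(1+O(1/d)\big)\,r_k^{0.39}\,V_k+O\big(\bar c_k^{\,1-\alpha\gamma}|\varepsilon_k|\big).
\]
Also $V_2=O(\bar c_1^{\,1-\alpha\gamma}|\varepsilon_1|)$, since $v_2=-\alpha\varepsilon_1t_1y$. Products of the $r_k$ telescope: $r_{j+1}\cdots r_k=R_j/R_k\asymp(\bar c_k/\bar c_j)^{\alpha-1}$. Therefore
\[
\frac{V_{k+1}}{\bar c_k^{\,1-\alpha\gamma}}=O\Big(\sum_{j\le k}\big(1+O(1/d)\big)^{k-j}\Big(\frac{\bar c_j}{\bar c_k}\Big)^{\eta}|\varepsilon_j|\Big),
\]
where $\eta=1-0.3\alpha-0.39(\alpha-1)\ge0.01$. By (\ref{geo}), there are $d_0$ and $\theta<1$ such that, for $d\ge d_0$, the coefficient of $|\varepsilon_j|$ is $O(\theta^{k-j})$. Returning to (\ref{tau}) and using (\ref{orders}),
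\[
|\tau_k|=O\Big(\sum_{j\le k}\theta^{k-j}|\varepsilon_j|\Big).
\]

\smallskip
\emph{The limit.} Fix $d\ge d_0$. We have $\varepsilon_K=0$, and the increments $\varepsilon_{j+1}-\varepsilon_j$ do not depend on $K$ and tend to $0$. So $|\varepsilon_{K-i}|=O(i)$, and $\varepsilon_{K-i}\to0$ for fixed $i$ as $K\to\infty$. It follows that $\tau_K$ and $\tau_{K-1}$ tend to $0$ uniformly in $\rho$. For the original capacities,
\[
\log\lambda-\log\lambda_{K-1}=\int_0^1(\tau_K-\tau_{K-1})\,d\rho\longrightarrow0 .\qedhere
\]
\end{proof}

\section{Chaotic hit rates}\label{sec:chaos}

Well above the threshold, bounds on the $\lambda_k$ are enough, and no upper limit on $\alpha$ is needed. We use the interval covering argument of Li and Yorke \cite{LY}.

\begin{proposition}\label{chaos}
Consider an admissible recursion with $\Lambda\le\lambda_k\le7\Lambda/6$ for all $k$, where $\Lambda\ge36$. For every set $L$ of layers, no two of them consecutive, there is a popularity $y$ such that
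\[
h_k(y)<1/3\quad(k\in L),\qquad h_k(y)>6/7\quad(k\notin L).
\]
Moreover $q_{k+1}$ has at least $F_{k+2}$ intervals of monotonicity, where $F_1=F_2=1,\ F_3=2,\dots$ are the Fibonacci numbers.
\end{proposition}

\begin{proof}
The expansion
\[
\log g(x)+x=\sum_{j\ge1}\Big(\frac xd\Big)^j\Big(\frac1j-\frac x{j+1}\Big)
\]
shows that $g_k(x)\ge e^{-x}$ for $x\le1$ and $g_k(x)\le e^{-x}$ for $x\ge2$. Since $d>36$, we also have $g_k(2)\ge(1-2/d)e^{-2}>1/8$.

Let $\epsilon=12/(7\Lambda)$, $I_0=[\epsilon,2/5]$ and $I_1=[2,\Lambda/4]$. The hit rate is below $1/3$ when $x_k\in I_0$ and above $6/7$ when $x_k\in I_1$. The maps $f_k=\lambda_kw_k$ satisfy
\[
f_k(\epsilon)\le2,\qquad f_k(2/5)>\frac\Lambda4,\qquad f_k(2)>\frac\Lambda4,\qquad
f_k(\Lambda/4)\le\frac{7\Lambda^2}{24}e^{-\Lambda/4}\le\epsilon .
\]
The last inequality holds because $\Lambda^3e^{-\Lambda/4}\le36^3e^{-9}<288/49$. Hence $f_k(I_0)\supset I_1$ and $f_k(I_1)\supset I_0\cup I_1$.

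Require $x_k\in I_0$ for $k\in L$ and $x_k\in I_1$ otherwise. Taking preimages from layer $K$ downwards, we see that the values of $x_1=t_1y$ meeting the first $K$ requirements form a nonempty compact set. These sets are nested, so they have a common point.

There are $F_{k+2}$ allowed patterns on the first $k$ layers. Suppose $y$ and $y'$ realize patterns that differ at layer $j\le k$. Between $y$ and $y'$, the function $x_j$ takes every value in $[2/5,2]$. So $q_{j+1}=w_j(x_j)/t_j$ is not injective there, and neither is $q_{k+1}$, which is a function of $q_{j+1}$. Being finite-to-one, $q_{k+1}$ is not monotone between $y$ and $y'$.
\end{proof}

For $c_k=b^k$, the hypothesis holds in each of the following situations.
\begin{itemize}
\item \emph{Zipf with $\alpha<1$ and $N\gg M$,} if $36\le b<d$. Here $\lambda_k=b$.
\item \emph{Zipf with any $\alpha>1$,} if $b-1\ge\max\{36^{1/\alpha},13\alpha\}$ and $d\ge(b^2/(b-1))^\alpha$. Lemma \ref{bounds} gives admissibility and $(b-1)^\alpha\le\lambda_k\le(b^2/(b-1))^\alpha$. The ratio of these bounds is at most $e^{2/13}<7/6$.
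\end{itemize}

\vspace{2mm}
\noindent{\bf Remark.} The inequalities of Proposition \ref{chaos} are strict, so on a fixed number of layers each pattern holds on an interval of popularities. By Proposition \ref{exact}, for finite $d$ and large $M$ it is then observed in the true LRU tree by all objects in a compact subinterval. In case (Z), the number of these objects is proportional to $M$.

\section{Application}\label{sec:app}

We take the two exponents used in \cite{FRR}, first with $d=\infty$. For $\alpha=0.8$ and a catalogue much larger than the caches, the threshold is $b=e^2\approx7.4$. For $\alpha=1.2$ it is $b=e^{5/3}\approx5.3$. A design in which each cache is ten times larger than its children is beyond both. For $\alpha=0.8$, that design remains beyond the threshold for every finite fan-in $d\ge11$. For $\alpha=1.2$, Proposition \ref{chaos} applies with $b=21$ and any $d\ge41$.

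\begin{table}[ht]
\begin{center}
\begin{tabular}{l|cccccc}
\hline
layer&1&2&3&4&5&6\\ \hline
$b=4$&.63&.77&.74&.75&.75&.75\\
$b=10$&.63&.97&.61&.97&.61&.97\\
$b=20$&.63&1.00&.09&.82&1.00&.22\\ \hline
\end{tabular}
\end{center}
\caption{Hit rates from (\ref{rec}) for the object with $x_1=1$, when $\alpha=0.8$, $c_k=b^k$ and $d=\infty$}
\label{tab}
\end{table}

Table \ref{tab} shows that a few layers are enough to see the effect. In this example the recursion is exactly the Ricker iteration with parameter $b$. Its period-doubling cascade is known numerically to end near $\log b=2.69$ \cite{May}, that is, near $b=14.8$. The constant 36 in Proposition \ref{chaos} is thus only a convenient sufficient value.

These oscillations concern individual objects, and they determine which layer serves a given item. We make no claim that the overall hit rate oscillates.

\section{Conclusion}

In a tree of large LRU caches whose characteristic times decrease towards the root, filtering iterates a unimodal map. For long-tailed traffic, and for Zipf laws with $1<\alpha\le2$ and large fan-in, it flattens the head of the popularity law exactly up to the threshold (\ref{star}). For $\alpha>2$ we have proved non-convergence above the threshold and chaos well above it, but not convergence below it. Trees with small fan-in, where $\lambda_k\ge d$, also remain open, as does the case where the depth grows while the leaf caches stay fixed.

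\begin{thebibliography}{99}

\bibitem{Berger} D.~S. Berger, P. Gland, S. Singla and F. Ciucu, Exact analysis of TTL cache networks, \emph{Performance Evaluation} 79 (2014).

\bibitem{Che} H. Che, Y. Tung and Z. Wang, Hierarchical web caching systems: modeling, design and experimental results, \emph{IEEE J. Sel. Areas Commun.} 20 (2002).

\bibitem{Coppel} W.~A. Coppel, The solution of equations by iteration, \emph{Proc. Cambridge Philos. Soc.} 51 (1955).

\bibitem{Fagin} R. Fagin, Asymptotic miss ratios over independent references, \emph{J. Comput. System Sci.} 14 (1977).

\bibitem{Fofack} N.~C. Fofack, P. Nain, G. Neglia and D. Towsley, Performance evaluation of hierarchical TTL-based cache networks, \emph{Computer Networks} 65 (2014).

\bibitem{FRR} C. Fricker, P. Robert and J. Roberts, A versatile and accurate approximation for LRU cache performance, arXiv:1202.3974.

\bibitem{FRRS} C. Fricker, P. Robert, J. Roberts and N. Sbihi, Impact of traffic mix on caching performance in a content-centric network, arXiv:1202.0108.

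\bibitem{Gallo} M. Gallo, B. Kauffmann, L. Muscariello, A. Simonian and C. Tanguy, Performance evaluation of the random replacement policy for networks of caches, arXiv:1202.4880.

\bibitem{JK} P.~R. Jelenkovi\'c and X. Kang, Characterizing the miss sequence of the LRU cache, \emph{ACM SIGMETRICS Perform. Eval. Rev.} 36 (2008).

\bibitem{JNT} B. Jiang, P. Nain and D. Towsley, On the convergence of the TTL approximation for an LRU cache under independent stationary request processes, arXiv:1707.06204.

\bibitem{LT} E. Leonardi and G.~L. Torrisi, Modeling LRU caches with shot noise request processes, arXiv:1411.4759.

\bibitem{LY} T.-Y. Li and J.~A. Yorke, Period three implies chaos, \emph{Amer. Math. Monthly} 82 (1975).

\bibitem{MGL} V. Martina, M. Garetto and E. Leonardi, A unified approach to the performance analysis of caching systems, arXiv:1307.6702.

\bibitem{May} R.~M. May, Biological populations with nonoverlapping generations: stable points, stable cycles, and chaos, \emph{Science} 186 (1974).

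\bibitem{Ricker} W.~E. Ricker, Stock and recruitment, \emph{J. Fish. Res. Board Canada} 11 (1954).

\bibitem{VM} S. Vanichpun and A.~M. Makowski, The output of a cache under the independent reference model: where did the locality of reference go?, \emph{Proc. ACM SIGMETRICS} (2004).

\bibitem{Wil} C. Williamson, On filter effects in web caching hierarchies, \emph{ACM Trans. Internet Technol.} 2 (2002).

\end{thebibliography}

\end{document}
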